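# The Price of Benchmarking Omitted Variables in Instrumental Variable Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds on omitted variable bias (OVB) are usually calibrated by assuming that the omitted variable is no stronger than an observed covariate. We determine how precisely the local average treatment effect (LATE) can be learned from such an assumption. Suppose the instrument is randomized, but the analyst relies only on the benchmark. For every measure of strength that respects convex order, an honest confidence set is at least of the order of a nonparametric testing rate divided by the first stage. Root-$n$ inference is therefore impossible in nonparametric models. With $K$ covariate cells, the concentration parameter of a single instrument must exceed $\sqrt K$ in order. We construct a confidence set that attains this limit under the nonparametric $R^2$ benchmark. We also show that, among all norms that respect convex order, only the one underlying $R^2$ can be calibrated uniformly at this rate. Every other norm, and the odds ratio, loses a polynomial factor.

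**Keywords:** Causal inference, Sensitivity analysis, Benchmarking, Partial identification, Minimax inference

## 1 Introduction

A sensitivity analysis for an instrumental variable (IV) estimate needs a limit on the strength of what was omitted. Yen (2026), building on Chernozhukov et al. (2026) and Cinelli and Hazlett (2020, 2025), bounds the OVB of LATE by three nonparametric $R^2$ parameters. These are estimated from observed covariates and then held fixed during inference. McClean et al. (2024) make the benchmark part of the model and obtain root-$n$ inference, assuming that measured confounding is nonzero.

A convincing instrument, however, is one that the covariates barely predict, so the excluded case is the leading one for IV. This paper asks how much a benchmark can establish about such an instrument, and whether the answer depends on how strength is measured.

We observe $n$ independent copies of $(Y,D,Z,X)$, with outcome $Y\in[0,1]$, binary treatment $D$ and binary instrument $Z$. Write $X=(U,V)$, where $V$ is the benchmark and $U$, possibly empty, holds the other covariates. Let $A$ be the omitted variable.

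A *structure* is a law of $(Y_0,Y_1,D_0,D_1,Z,X,A)$ with $Y_0,Y_1\in[0,1]$, $D=D_Z$, $Y=Y_D$ and
$$
D_1\ge D_0,\qquad Z\perp (Y_0,Y_1,D_0,D_1)\mid X,A,\qquad 0<P(Z=1\mid X,A)<1 .
$$
We require $\gamma:=P(D_1>D_0)>0$ and, for a fixed $\epsilon\in(0,1/4]$, $\epsilon\le P(Z=1\mid X)\le1-\epsilon$. The LATE is $\theta=E[Y_1-Y_0\mid D_1>D_0]\in[-1,1]$.

Put $I_z=1\{Z=z\}$, $\pi_z(\cdot)=P(Z=z\mid\cdot)$ and $g_{R,z}(\cdot)=E[R\mid Z=z,\cdot]$, where the argument is $U$, $X$ or $(X,A)$. The short parameters are
$$
\lambda_s=E[g_{Y,1}(X)-g_{Y,0}(X)],\qquad \gamma_s=E[g_{D,1}(X)-g_{D,0}(X)],\qquad \theta_s=\lambda_s/\gamma_s .
$$
The *nuisance functions* are $\pi_1$, $g_{Y,z}$ and $g_{D,z}$, with argument $X$ and with argument $U$.

The observed law lies in one of the following classes $\mathcal P_n$, each with its own rate $r_n$. In all three, $X$ has a density in $[\epsilon,1/\epsilon]$ with respect to the uniform distribution $\mu$.

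**Example 1 (Saturated model).** $U$ has $K_0$ levels and $V$ has $K_1\ge2$ levels, with $K=K_0K_1\le n^{1-\epsilon}$. Here $r_n=K^{1/4}n^{-1/2}$.

**Example 2 (Smooth model).** $X\in[0,1]^d$, and the nuisance functions have Hölder norm of order $\beta>d/4$ at most $L$, where $L\ge2$. Here $r_n=n^{-2\beta/(4\beta+d)}$.

**Example 3 (Machine learning).** $X\in[0,1]^d$, and each nuisance function is within $L^2(P_X)$ distance $r_n$ of a given fitted function, with $n^{-1/2}\le r_n\to0$. This is the model of Balakrishnan et al. (2023).

We establish three main results.

1. At a randomized instrument, every benchmark that respects convex order forces honest confidence sets to have length at least of order $\min\{1,r_n/\gamma_s\}$ (Theorems 1 and 2).
2. The $R^2$ benchmark attains this order (Theorem 3).
3. No norm other than $L^2$ can be calibrated uniformly at rate $r_n$ (Theorem 4).

Taking $D=Z$ gives the same conclusions for the average treatment effect.

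Diegert et al. (2026) compare sensitivity parameters in linear regression through random sampling of covariates. Our criterion is the precision attainable from the data. Fawkes et al. (2025) show that experimental data give no nontrivial upper confidence bound on confounding without smoothness restrictions. McClean et al. (2024) note that a supremum benchmark is not root-$n$ estimable.

The rate $r_n$ and the random-sign argument come from nonparametric testing (Ingster and Suslina, 2003). Lepski et al. (1999) study estimation of $L^q$ norms, and we use their idea of matching moments. To our knowledge, the lower bound for the causal parameter across benchmarks, its attainment, and the characterization of $R^2$ are new.

Section 2 defines the benchmarks and studies identification. Section 3 treats inference. Section 4 discusses the Job Training Partnership Act (JTPA) application, and Section 5 concludes. Proofs are in the appendices.

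## 2 Methodology

A *model* is a set of structures. Its identified set at $P$ collects the values of $\theta$ over its structures with observed law $P$. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Lebesgue measure of a set. Positive constants $c,C$ may change between lines. They never depend on $n$, $K$ or $\gamma_s$, and results involving $n$ hold for all sufficiently large $n$.

### 2.1 The $R^2$ Benchmark

Let $\alpha$, $\alpha_s$ and $\alpha_-$ denote $I_1/\pi_1-I_0/\pi_0$ with argument $(X,A)$, $X$ and $U$. Define $g_R$, $g_{Rs}$ and $g_{R-}$ from $\sum_zI_zg_{R,z}$ in the same way. The gains from including $V$ are
$$
a=\|\alpha_s-\alpha_-\|,\qquad b_R=\|g_{Rs}-g_{R-}\|,\qquad R\in\{Y,D\}.
$$
With $v=\|\alpha_-\|$, we have $\|\alpha_s\|^2=v^2+a^2$. Given positive multipliers $k_\alpha,k_Y,k_D$, the benchmark of Yen (2026) is the model $\mathcal R$ defined by
$$
1-\frac{\|\alpha_s\|^2}{\|\alpha\|^2}\le k_\alpha\frac{a^2}{v^2},\qquad \|g_R-g_{Rs}\|^2\le k_Rb_R^2 .
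$$
By Theorem 2 of Chernozhukov et al. (2026), the long and short effects of $Z$ on $R$ differ by $E[(\alpha-\alpha_s)(g_R-g_{Rs})]$. Under $\mathcal R$, therefore, $\theta$ lies in the OVB bound
$$
\Theta^{\rm OVB}=\{t\in[-1,1]:|\lambda_s-t\gamma_s|\le B_Y+|t|B_D\}, \tag{1}
$$
where
$$
B_R=\sqrt{k_R}\,H\,a\,b_R,\qquad H^2=\frac{k_\alpha(v^2+a^2)}{v^2-k_\alpha a^2}.
$$
If $k_\alpha a^2\ge v^2$, we set $\Theta^{\rm OVB}=[-1,1]$.

### 2.2 Other Measures of Strength

For a bounded, possibly vector-valued function $\varphi$ of $(Y,D,Z)$, the changes in prediction due to $A$ and to $V$ are
$$
\Delta_A\varphi=E[\varphi\mid X,A]-E[\varphi\mid X],\qquad \Delta_V\varphi=E[\varphi\mid X]-E[\varphi\mid U].
$$

A *scale* is a norm $N$ on bounded random variables with two properties. First, $N(1)=1$. Second, $N(\xi)\le N(\xi')$ whenever $E\Phi(|\xi|)\le E\Phi(|\xi'|)$ for all increasing convex $\Phi$. Thus $E|\xi|\le N(\xi)\le\|\xi\|_\infty$. Examples are the $L^q$ norms, normalized Orlicz norms and expected shortfall of $|\xi|$.

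For $k\in(0,1]$, a scale defines the model
$$
\mathcal N_k:\qquad N(\Delta_AZ)\le kN(\Delta_VZ).
$$
The $L^1$ scale measures total variation. The $L^2$ scale compares gains in the nonparametric $R^2$ of the instrument. The *odds ratio benchmark* (McClean et al., 2024) bounds the largest change in the log odds of $Z$ due to $A$ by a positive multiple of the largest change due to $V$.

To treat all these models together, we require $A$ to be weaker than $V$ by every convex criterion. Let $\mathcal D_k$ consist of the structures satisfying
$$
E[\Phi(\Delta_A\varphi)\mid X]\le E[\Phi(k\Delta_V\varphi)\mid U]\quad\text{a.s., for all bounded }\varphi\text{ and convex }\Phi. \tag{2}
$$
We call a model *monotone* if it contains $\mathcal D_k$ for some $k\in(0,1]$. The factor $k$ absorbs differences in normalization.

**Lemma 1.** *The model $\mathcal R$ is monotone, and $\mathcal N_k\supseteq\mathcal D_k$ for every scale. For small $k$, the odds ratio benchmark contains the $L^\infty$ model $\mathcal N_k$, so it is monotone too.*

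Taking the largest benchmark over several covariates enlarges a model and preserves monotonicity. Benchmarks based only on coefficient movements, or on a fixed parametric projection, need not be monotone. They can declare that there is no bias even when $V$ predicts both $Z$ and $Y$.

### 2.3 The Identified Set near a Randomized Instrument

Let $F_z(x)$ be the law of $(Y,D)$ given $Z=z$ and $X=x$. Define the *complier measure* $\Gamma(x)$ as $F_1(x)-F_0(x)$ on $\{D=1\}$ and $F_0(x)-F_1(x)$ on $\{D=0\}$.

Fix $c_0\in(0,1)$. An observed law $P_0$, which may depend on $n$, is a *regular experiment* if the following hold.

1. $\pi_z(X)=p_z\ge2\epsilon$ is constant, and $\gamma_s>0$.
2. There are probability measures $\nu_0,\nu_1$, with sum $\nu$, such that for all $x$,
$$
c_0\nu_z\le F_z(x)\le\nu_z/c_0,\qquad c_0\gamma_s\nu\le\Gamma(x)\le\gamma_s\nu/c_0 .
$$
3. The function $m(X)=\sum_zg_{Y-\theta_sD,z}(X)/p_z$ satisfies $E[\,|m-E[m\mid U]|\mid U]\ge c_0$.

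Condition 2 says that compliers occur throughout the outcome distribution. It allows weak instruments, one-sided noncompliance and full compliance. Condition 3 says that the benchmark predicts the outcome.

For an example, take $Z$ and the compliance type to be independent of each other and of $(X,Y_0,Y_1)$. Let the complier share be any number in $(0,1/2]$, and split the rest equally between the other two types. Let $Y_0=Y_1$ be Bernoulli, with mean rising linearly from $1/4$ to $3/4$ in a scalar $V$.

Let $P_u$ be the law obtained from $P_0$ by changing $\pi_1(X)$ to $p_1+u(X)$, keeping $F_0$, $F_1$ and the law of $X$. This leaves $\lambda_s$ and $\gamma_s$ unchanged. Its imbalance is $\operatorname{Imb}(u)=E|u-E[u\mid U]|$.

**Theorem 1.** *Let $P_0$ be a regular experiment and $k\in(0,1]$. There are constants $c,C$, depending only on $(\epsilon,c_0)$, with the following property. If $\sup|u|\le c\gamma_s$, the identified set of $\mathcal D_k$ at $P_u$ contains an interval of length*
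$$
ck^2\operatorname{Imb}(u)/\gamma_s,
$$
*and it lies within distance $Ck^2\operatorname{Imb}(u)/\gamma_s$ of $\theta_s$.*

Thus every small pattern of imbalance matters to first order, even one that is orthogonal to all outcome regressions and moves no coefficient. In the proof, $A$ changes predictions exactly as a noisy binary summary of $V$ would. Such a summary can align two predictions that were uncorrelated, as in the disclosure problem of Rayo and Segal (2010). The construction also preserves exclusion and monotonicity, at any strength of the instrument.

## 3 Estimation and Inference for the Benchmarked LATE

The *minimal coverage* of a confidence set $\mathrm{CI}$ is the infimum of $P(\theta\in\mathrm{CI})$ over the structures in the model whose observed law is in $\mathcal P_n$. The set is *honest* if this infimum is at least $1-\tau$, for a fixed $\tau\in(0,1)$.

### 3.1 A Lower Bound for Every Monotone Benchmark

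We need room to perturb $P_0\in\mathcal P_n$. In Example 1, every such law is called *interior*. In Example 2, we require its nuisance functions to have Hölder norm at most $L/2$, and its covariate density to have Hölder norm at most $L$. In Example 3, we require its nuisance errors to be at most $r_n/2$.

**Theorem 2.** *Consider any model containing $\mathcal D_k$, and any confidence set with minimal coverage $q_n$. At every interior regular experiment $P_0$,*
$$
E_{P_0}\min\{|\mathrm{CI}|,\ell_n\}\ge \frac{q_n^2\ell_n}{2},\qquad\text{where }\ \ell_n=ck^2\min\{1,r_n/\gamma_s\}. \tag{3}
$$

If randomization is known, an Anderson–Rubin set has length of order $n^{-1/2}/\gamma_s$. The benchmark multiplies this by at least a constant times $\sqrt n\,r_n$, until the length is of order one. Moreover, a procedure with length $o_P(\ell_n)$ along even one sequence of such experiments has minimal coverage tending to zero.

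### 3.2 An Optimal Confidence Set for the $R^2$ Benchmark

The bound (1) is a function of
$$
\zeta=(\lambda_s,\gamma_s,v^2,a^2,b_Y^2,b_D^2)\in[-1,1]^2\times[4,2/\epsilon]\times[0,2/\epsilon]\times[0,1]^2 .
$$
Write $\omega_z=1/\pi_z$. Following Newey and Robins (2018), we use two independent sets of nuisance estimates, the second marked by a prime. Appendix B constructs them. On a separate fold, we average the scores
$$
\begin{aligned}
\psi_R&=\sum_z(2z-1)\{\hat g'_{R,z}+I_z\hat\omega_z(R-\hat g'_{R,z})\},\\
\psi_v&=\sum_z\{\hat\omega_z+\hat\omega_z'-I_z\hat\omega_z\hat\omega_z'\},\\
\psi_{\sigma,R}&=\sum_zI_z(R-\hat g_{R,z})(R-\hat g'_{R,z}).
\end{aligned}\tag{4}
$$
With argument $X$, the averages of $\psi_Y$ and $\psi_D$ estimate $\lambda_s$ and $\gamma_s$. We estimate $v^2$ from $\psi_v(U)$, $a^2$ from $\psi_v(X)-\psi_v(U)$, and $b_R^2$ from $\psi_{\sigma,R}(U)-\psi_{\sigma,R}(X)$.

Put $\eta_n=n^{-1/2}+r_n^2$. Let $s_i(\zeta)=\eta_n$ for $i\le3$, and $s_i(\zeta)=\sqrt{\zeta_i/n}+r_n^2$ for $i\ge4$.

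**Lemma 2.** *Uniformly over $\mathcal P_n$, the variable $\Xi=\max_i|\hat\zeta_i-\zeta_i|/s_i(\zeta)$ satisfies $E\Xi^2\le C_1$ for a constant $C_1$. This remains true after appending the coordinates $\|\Delta_VZ\|^2$ and $\|\pi_1(X)-1/2\|^2$, each with range $[0,1]$.*

Let $c_\tau=\sqrt{C_1/\tau}$. Call a point $\tilde\zeta$ of the parameter box *retained* if $|\hat\zeta_i-\tilde\zeta_i|\le c_\tau s_i(\tilde\zeta)$ for all $i$. Define $\mathrm{CI}^*$ as the union of the sets (1) over the retained points.

**Theorem 3.** *The set $\mathrm{CI}^*$ is honest for $\mathcal R$. At every $P\in\mathcal P_n$ with $k_\alpha a^2\le(1-\epsilon)v^2$ and $\gamma_s>B_D$,*
$$
E_P|\mathrm{CI}^*\setminus\Theta^{\rm OVB}|\le\frac{Ce_n}{\gamma_s-B_D},
$$
*where*
$$
e_n=n^{-1/2}+\sum_{R\in\{Y,D\}}\Big\{\sqrt{(a^2+r_n^2)(b_R^2+r_n^2)}-ab_R\Big\}\le Cr_n .
$$
*Consequently, at every interior regular experiment, the smallest expected length of an honest confidence set for $\mathcal R$ has exact order*
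$$
\min\{1,r_n/\gamma_s\}.
$$

When the three gains are bounded away from zero, $e_n=O(\eta_n)$. This is the root-$n$ rate in Examples 1 and 2, and in Example 3 if $r_n\le n^{-1/4}$. In those cases $\lambda_s$ and $\gamma_s$ are root-$n$ estimable everywhere, so the loss in Theorem 2 is due to benchmarking.

In Example 1, an honest set can shrink at these experiments if and only if
$$
n\gamma_s^2/\sqrt K\to\infty .
$$
Mikusheva and Sun (2022) obtain this threshold for $K$ weak instruments. Here it arises with one instrument and $K$ covariate cells.

### 3.3 The Choice of Scale

We compare scales by two criteria. The first is the minimax error in calibrating the sensitivity parameter,
$$
\mathcal E_n(N)=\inf_{\hat N}\sup_{P\in\mathcal P_n}E_P\big(\hat N-N(\Delta_VZ)\big)_+ .
$$
The infimum is over statistics with $P(\hat N\ge N(\Delta_VZ))\ge1-\tau$ throughout $\mathcal P_n$.

The second measures the consequence for LATE. Consider the *coin experiment*, in which $X\sim\mu$, $D=Z$, and $Y$ and $Z$ are fair coins independent of each other and of $X$. Let $\mathcal P_n^0$ consist of its perturbations $P_u\in\mathcal P_n$ with $\sup|u|\le\sqrt{r_n}$. Writing $\Theta_N(P)$ for the sharp identified set of $\mathcal N_k$, put
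$$
\mathcal E_n^*(N)=\inf_{\mathrm{CI}}\sup_{P\in\mathcal P_n^0}E_P|\mathrm{CI}\setminus\Theta_N(P)| .
$$
Here the infimum is over sets that are honest for $\mathcal N_k$ on all of $\mathcal P_n$.

The comparison involves two slower rates.

| | Example 1 | Example 2 | Example 3 |
|---|---|---|---|
| $r_n$ | $K^{1/4}n^{-1/2}$ | $n^{-4\beta/(8\beta+2d)}$ | learner error |
| $r_n'$ | $K^{3/8}n^{-1/2}$ | $n^{-4\beta/(8\beta+3d)}$ | not used |
| $r_n''$ | $K^{1/2}n^{-1/2}$ | $n^{-4\beta/(8\beta+4d)}$ | $1$ |

**Theorem 4.** *Fix $k\in(0,1]$.*

1. *Consider Example 2, or Example 1 with $K_1$ even and $K\to\infty$. If $N$ is the $L^2$ norm, then $\mathcal E_n(N)$ and $\mathcal E_n^*(N)$ have exact order $r_n$. For every other scale, both are at least $c_Nr_n'$ for some $c_N>0$.*
2. *In all three examples, Theorem 2 holds with $r_n''$ in place of $r_n$ for every model containing the $L^\infty$ model $\mathcal N_k$. For small $k$, this includes the odds ratio benchmark.*

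Part 1 characterizes $R^2$. It also shows a gap: no scale has a minimax rate strictly between $r_n$ and $r_n'$. The statement concerns norms, so it does not exclude divergences that agree with a variance to second order.

Part 2 shows that the odds ratio is worse even at an exactly randomized instrument. If only mean square guarantees are available for the learners, its honest confidence sets do not shrink at all.

## 4 Implications for the JTPA Application

Yen (2026) reports benchmarked values of $C_\alpha=\|\alpha-\alpha_s\|/\|\alpha_s\|$ equal to $0.138$ for men and $0.079$ for women. If offers were randomized with a constant probability, the population value is zero. An analyst who relies on that design needs no adjustment for confounding of the instrument.

An analyst who relies on the benchmark needs an upper confidence bound for it. For women, the reported breakdown value of $C_YC_\alpha$ is $0.019$, and the outcome parameter is $C_Y=0.181$. At those values, significance requires certifying that $C_\alpha$ is below about $0.105$. By comparison, $n^{-1/4}\approx0.113$ at $n=6102$.

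This comparison ignores constants, and we have not reanalyzed the data. It indicates that calibration error can be as large as the reported margin of robustness.

## 5 Conclusion

Under any monotone benchmark, the precision of inference on LATE is limited by how well the balance of the instrument can be tested. The $R^2$ benchmark reaches this limit, and $L^2$ is the only scale that can be calibrated uniformly at the same rate. These are results on rates. The critical value in $\mathrm{CI}^*$ depends on the constants defining $\mathcal P_n$ and has not been optimized.

## Appendix A: Proof of Theorems

Write $\langle f\rangle=E[f(X)\mid U]$, also when $f$ is measure-valued.

### A.1 Proof of Theorem 1

We start with two identities. Bayes' rule gives
$$
g_{R,z}(X)=E[g_{R,z}(X,A)\mid X]+(2z-1)\frac{E[\Delta_AZ\,g_{R,z}(X,A)\mid X]}{\pi_z(X)} .
$$
For $R=Y-\theta D$, the LATE assumptions give $E[g_{R,1}(X,A)-g_{R,0}(X,A)]=0$. Since $E[\Delta_AZ\mid X]=0$, for any bounded functions $f_z$ we obtain
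$$
\lambda_s-\theta\gamma_s=E\Big[\Delta_AZ\sum_z\frac{g_{Y-\theta D,z}(X,A)-f_z(X)}{\pi_z(X)}\Big]. \tag{5}
$$
Also, for any bounded $R$,
$$
\pi_z(X,A)\{g_{R,z}(X,A)-g_{R,z}(X)\}=\Delta_A(I_zR)-g_{R,z}(X)\Delta_AI_z . \tag{6}
$$

*Upper bound.* Let $\rho=\sup|u|$, and take $c\le\epsilon/2$. Condition (2) implies $\|\Delta_A\varphi\|_\infty\le k\|\Delta_V\varphi\|_\infty$ for scalar $\varphi$, and $E|\Delta_AZ|\le k\operatorname{Imb}(u)$. Hence $\pi_z(X,A)\ge2\epsilon-3\rho\ge\epsilon/2$. By (6), $|g_{R,z}(X,A)-g_{R,z}(X)|\le Ck$ for $R=Y-\theta D$. Now apply (5) with $f_z=g_{R,z}(X)$.

For the lower bound we use the following construction.

**Lemma 3.** *Let $P_0$ be a regular experiment and $|u|\le\rho\le\min\{\gamma_s,\epsilon/2\}$. Let $|w(X)|\le1$, $\langle w\rangle=0$ and $|\delta(U)|\le\rho$. Let $S_z(X)$ be signed measures of total mass zero with*
$$
|S_z-p_z\langle wF_z\rangle|\le2\rho\nu_z/c_0 .
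$$
*There is $\kappa_0\in(0,1]$, depending only on $(\epsilon,c_0)$, such that the following holds for $0\le\kappa\le\kappa_0$. Some structure with observed law $P_u$ has $A$ a fair sign independent of $X$, and*
$$
\pi_z(X,A)=\pi_z(X)+(2z-1)\kappa\delta A,\qquad F_z(X,A)=F_z(X)+\frac{\kappa AS_z}{\pi_z(X,A)} .
$$
*Its LATE is continuous in $\kappa$. It satisfies $\gamma_s/2\le\gamma\le2\gamma_s$ and*
$$
\big|\gamma(\theta-\theta_s)+\kappa^2E[\delta\langle wm\rangle]\big|\le C\kappa^2\rho E|\delta| . \tag{7}
$$

**Proof.** We have $\pi_z(X,A)\ge\epsilon$ and
$$
\pi_z(X,A)F_z(X,A)=\pi_z(X)F_z(X)+\kappa A\{(2z-1)\delta F_z(X)+S_z\}. \tag{8}
$$
Averaging over $A$ returns $P_u$. Moreover,
$$
F_z(X,A)=F_z(X)+\kappa A\langle wF_z\rangle+O(\kappa\rho)\nu_z .
$$
For small $\kappa_0$, this is nonnegative and hence a probability measure. The associated complier measure is
$$
\Gamma(X,A)=\Gamma(X)+\kappa A\langle w\Gamma\rangle+O(\kappa\rho)\nu=\Gamma(X)+O(\kappa\gamma_s)\nu .
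$$
For small $\kappa_0$, it lies between $\Gamma(X)/2$ and $2\Gamma(X)$.

We can now use the construction of Kitagawa (2015), conditionally on $(X,A)$:

- Always takers have share and outcome law given by $F_0$ on $\{D=1\}$.
- Never takers have share and outcome law given by $F_1$ on $\{D=0\}$.
- The two parts of $\Gamma$ have equal mass, which is the complier share. After normalization, they give independent laws for the compliers' $Y_1$ and $Y_0$.

Set unused potential outcomes to zero, and draw $Z$ conditionally independently with probability $\pi_1(X,A)$. This is the required structure. The bounds on $\gamma$ and the continuity of $\theta$ follow.

Finally,
$$
E\Big[\frac{A}{\pi_z(X,A)}\Bigm|X\Big]=-\frac{(2z-1)\kappa\delta}{\pi_z(X)^2-\kappa^2\delta^2}.
$$
The short effect of $Z$ on $Y-\theta_sD$ is zero, so
$$
\gamma(\theta-\theta_s)=-\kappa^2E\Big[\delta\sum_z\frac{\int(Y-\theta_sD)\,dS_z}{\pi_z(X)^2-\kappa^2\delta^2}\Big].
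$$
The case $\kappa=0$ shows that $|\theta_s|\le1$. The sum therefore equals $\langle wm\rangle+O(\rho)$, which proves (7). ∎

*Lower bound.* Apply Lemma 3 with $\kappa\le\kappa_0k$ and
$$
\delta=\langle wu\rangle,\qquad S_z=\langle w\pi_zF_z\rangle-(2z-1)\delta F_z(X).
$$
Its conditions hold because $\langle w\pi_z\rangle=(2z-1)\delta$ and $S_z-p_z\langle wF_z\rangle=(2z-1)(\langle wuF_z\rangle-\delta F_z)$. By (8),
$$
\Delta_A\varphi=\kappa A\langle w\Delta_V\varphi\rangle=\big\langle(1+A\kappa w/k)\,k\Delta_V\varphi\big\rangle ,
$$
where $A$ is held fixed inside the bracket. The weights $1+A\kappa w/k$ are nonnegative and have conditional mean one. Applying Jensen's inequality and then averaging over $A$ gives (2). Thus the structure belongs to $\mathcal D_k$.

It remains to choose $w$. For a function $f$, put
$$
T_f=\langle|f-\langle f\rangle|\rangle,\qquad w_f=\tfrac12\{\operatorname{sgn}(f-\langle f\rangle)-\langle\operatorname{sgn}(f-\langle f\rangle)\rangle\},
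$$
so that $\langle w_ff\rangle=T_f/2$. For each value of $U$, take $w=w_u$ if $|\langle w_um\rangle|\ge T_m/4$. Otherwise take $w=w_m$ if $|\langle w_mu\rangle|\ge T_u/4$. If both fail, take $w=(w_u+w_m)/2$. In every case,
$$
|\langle wu\rangle|\ge T_u/8,\qquad|\langle wm\rangle|\ge T_m/8\ge c_0/8 .
$$

Split the values of $U$ according to the sign of $\langle wu\rangle\langle wm\rangle$. Keep a part carrying at least half of $ET_u=\operatorname{Imb}(u)$, and set $w=0$ elsewhere. Then $E|\delta|\ge\operatorname{Imb}(u)/16$, and for small $\rho$, (7) gives
$$
|\theta-\theta_s|\ge\frac{\kappa^2(c_0/8-C\rho)\operatorname{Imb}(u)}{32\gamma_s}.
$$
As $\kappa$ runs from $0$ to $\kappa_0k$, continuity produces the required interval. ∎

### A.2 Proof of Theorem 2

*Perturbations.* We use functions $h_1,\dots,h_M$, bounded by one, with disjoint supports of $\mu$-measure at most $1/M$. Each has zero $\mu$-integral over $V$ for every value of $U$, and $\int\sum_l|h_l|\,d\mu\ge1/2$.

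In Example 1, pair the levels of $V$ within each level of $U$. Let $h_l$ equal $1$ and $-1$ on the two cells of a pair, so that $M\asymp K$.

In Examples 2 and 3, divide $[0,1]^d$ into $M$ equal cubes. On each, place a rescaled copy of $\prod_ih_0(x_i)$. Here $h_0$ is smooth, compactly supported in $(0,1)$, odd about $1/2$ and bounded by one. We may take $|h_0|=1$ outside a set of arbitrarily small measure.

Let $u=\rho\sum_l\xi_lh_l$, with $|\xi_l|\le1$ and $\rho\le\epsilon$. The nuisance functions affected by $u$ are $\pi_z(X)$ and
$$
\pi_z(U)=\langle\pi_z\rangle,\qquad g_{R,z}(U)=\langle\pi_zg_{R,z}\rangle/\langle\pi_z\rangle .
$$
They change by $O(\|u\|)$ in $L^2$.

In Example 2, $u$ has Hölder norm at most $C\rho M^{\beta/d}$. When this is small, the nuisance functions change by the same order in Hölder norm. Indeed, the covariate density is Hölder and bounded below, and the Hölder space is a Banach algebra. Hence, for interior $P_0$, the law $P_u$ belongs to $\mathcal P_n$
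$$
\text{always in Example 1,}\qquad\text{if }\rho\le cM^{-\beta/d}\text{ in Example 2,}\qquad\text{if }\|u\|\le cr_n\text{ in Example 3.} \tag{9}
$$

*The mixture.* Take $M\asymp n^2r_n^4$ and $\rho=c\min\{r_n,\gamma_s\}$. These choices satisfy (9). Let the $\xi_l$ be independent fair signs. Since $u$ integrates to zero over $V$ under $\mu$,
$$
\operatorname{Imb}(u)\ge\epsilon\int|u-\langle u\rangle|\,d\mu\ge\frac\epsilon2\int|u|\,d\mu\ge\frac{\epsilon\rho}4 .
$$
By Theorem 1, the identified set at every such $P_u$ contains an interval of length $\ell_n$.

Let $\Lambda$ be the likelihood ratio of the mixture of the $P_u^n$ to $P_0^n$. With $\xi'$ an independent copy of $\xi$,
$$
E_{P_0}\Lambda^2=E\Big(1+\frac{\rho^2}{p_0p_1}\sum_l\xi_l\xi_l'\|h_l\|^2\Big)^n\le\exp(Cn^2\rho^4/M)\le2
$$
for small $c$. We used $1+x\le e^x$, $\cosh x\le e^{x^2/2}$ and $\|h_l\|^2\le1/(\epsilon M)$.

*Conclusion.* Put $Q=\min\{|\mathrm{CI}|/\ell_n,1\}$. As in Pratt (1961), integrate the coverage probability over the interval above. This gives $E_{P_u}Q\ge q_n$ for every $\xi$. Therefore
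$$
q_n\le E_{P_0}[\Lambda Q]\le\sqrt{2E_{P_0}Q}, \tag{10}
$$
which is (3). ∎

### A.3 Proof of Theorem 3

By Markov's inequality, the true $\zeta$ is retained with probability at least $1-\tau$. Honesty follows from (1).

Let $T=1+c_\tau+\Xi$, so that $ET\le C$. We claim that every $t\in\mathrm{CI}^*$ satisfies
$$
|\lambda_s-t\gamma_s|-B_Y-|t|B_D\le CTe_n . \tag{11}
$$

Let $\tilde\zeta$ be retained. Each of its coordinates is within $CT\eta_n$ of the truth, and $\eta_n\le e_n$ by Cauchy–Schwarz. If $T\eta_n$ exceeds a small constant, (11) holds because its left side is at most $2$. Otherwise $k_\alpha\tilde a^2\le(1-\epsilon/2)\tilde v^2$. On that region $H$ is bounded and Lipschitz in $(v^2,a^2)$, so $|\tilde H-H|\le CT\eta_n$.

For a squared gain $q$ and its retained value $\tilde q$,
$$
\tilde q-q\le T\big(\sqrt{\tilde q/n}+\sqrt{q/n}+2r_n^2\big).
$$
Completing the square gives
$$
\sqrt{\tilde q}\le\sqrt{q+2Tr_n^2}+T/\sqrt n . \tag{12}
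$$
Let $f(x)=\sqrt{(a^2+x)(b_R^2+x)}$, which is concave. Since the parameter box is bounded, (12) yields
$$
\tilde a\tilde b_R\le f(2Tr_n^2)+CT/\sqrt n\le ab_R+2T\{f(r_n^2)-f(0)\}+CT/\sqrt n .
$$
Thus $\tilde B_R\le B_R+CTe_n$, and (11) follows.

The left side of (11) decreases for $t<\theta_s$ and increases for $t>\theta_s$, with slope at least $\gamma_s-B_D$ in absolute value. It is positive on $\mathrm{CI}^*\setminus\Theta^{\rm OVB}$. That set therefore has measure at most $2CTe_n/(\gamma_s-B_D)$, and we take expectations.

Finally, $f(r_n^2)-f(0)\le(a+b_R)r_n+r_n^2$, so $e_n\le Cr_n$. At a regular experiment $a=0$, hence $B_Y=B_D=0$ and $|\Theta^{\rm OVB}|=0$. Together with $|\mathrm{CI}^*|\le2$, this gives the upper bound on expected length. Lemma 1 and Theorem 2 give the matching lower bound. ∎

### A.4 Proof of Theorem 4

*Step 1: the identified set near the coin experiment.* The range of $Y-\theta D$ lies in an interval of length $1+|\theta|$. Taking $f_z$ to be its midpoint in (5) shows that every structure satisfies
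$$
|\lambda_s-\theta\gamma_s|\le\frac{1+|\theta|}2\,E\frac{|\Delta_AZ|}{\pi_0(X)\pi_1(X)} . \tag{13}
$$
Let $P_u\in\mathcal P_n^0$, $\bar\rho=\sqrt{r_n}$ and $\delta=kN(\Delta_VZ)\le2\bar\rho$. We claim that
$$
\{|t|\le2\delta(1-C\bar\rho)\}\subseteq\Theta_N(P_u)\subseteq\{|t|\le2\delta(1+C\bar\rho)\}. \tag{14}
$$
The second inclusion follows from (13), because $\lambda_s=0$, $\gamma_s=1$ and $E|\Delta_AZ|\le\delta$.

For the first, let everyone comply and let $A$ be a fair sign independent of $X$. For $|\delta'|\le\delta$, set
$$
P(Z=z,Y=y\mid X,A)=\frac{\pi_z(X)}2+A\Big\{\frac{(2z-1)\delta'}2+\frac{(2y-1)(1-6\bar\rho)}4\Big\}.
$$
These probabilities are nonnegative and average to those of $P_u$. Draw $Y_z$ from the implied law of $Y$ given $(Z=z,X,A)$, conditionally independently of $Z$.

Then $N(\Delta_AZ)=|\delta'|$ and $g_{Y,z}(X,A)=1/2+A(1-6\bar\rho)/\{4\pi_z(X,A)\}$. Averaging gives $\theta=-2\delta'\{1+O(\bar\rho)\}$. Continuity in $\delta'$ proves (14).

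*Step 2: the $L^2$ scale.* Use Lemma 2 with the two appended coordinates. Let $\hat N$ and $\hat S$ be the square roots of their largest retained values, or zero if no point is retained. By (12),
$$
\hat N\le\|\Delta_VZ\|+CTr_n,\qquad\hat S\le\|\pi_1(X)-1/2\|+CTr_n .
$$
The first inequality gives $\mathcal E_n(L^2)\le Cr_n$.

Overlap gives $\|1/(\pi_0\pi_1)\|\le4+C_2\|\pi_1-1/2\|$ for a constant $C_2$. By (13) and Cauchy–Schwarz, the set of $t\in[-1,1]$ with
$$
|\hat\lambda_s-t\hat\gamma_s|\le2c_\tau\eta_n+\frac{1+|t|}2\,k\hat N(4+C_2\hat S)
$$
is honest.

On $\mathcal P_n^0$, its points satisfy $|t|\le C(\bar\rho+Tr_n)$. Substituting this back, and using $|t|,\hat N,\hat S\le1$, gives $|t|\le2\delta+C(\bar\rho^2+Tr_n)$. By (14), $\mathcal E_n^*(L^2)\le Cr_n$.

For the reverse inequalities, use the mixture of Section A.2 at the coin experiment. There $N(\Delta_VZ)=0$ and $\Theta_N=\{0\}$. Each component of the mixture has $N(\Delta_VZ)\ge cr_n$ and, by (14), an identified interval of length $cr_n$. Apply (10), taking $Q=1\{\hat N\ge cr_n\}$ for the first criterion.

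*Step 3: two priors for any other scale.* Suppose $N\ne\|\cdot\|$. Simple variables are dense in the supremum norm, which dominates both norms. Hence some finitely valued $\xi$ has $E\xi^2=1$ and $N(\xi)\ne1$. Multiplying by an independent fair sign makes it symmetric.

Let $G_0$ and $G_1$ be its law and the law of a fair sign, labeled so that their norms satisfy $N_0<N_1$. Their first three moments agree. Choose $\iota\in(0,1)$ so small that
$$
N_0':=N_0/(1-\iota)<N_1':=(1-\iota)^2N_1 .
$$

We need one property of scales. If the law of $|\xi'|$ dominates $1-\iota$ times the law of $|\xi|$ as a measure, then
$$
N(\xi')\ge(1-\iota)N(\xi). \tag{15}
$$
Indeed, for increasing convex $\Phi$ with $\Phi(0)=0$, we have $E\Phi(|\xi'|)\ge(1-\iota)E\Phi(|\xi|)\ge E\Phi((1-\iota)|\xi|)$.

Perturb the coin experiment by $u=\rho\sum_l\xi_lh_l$, with the $\xi_l$ drawn independently from $G_i$. Take
$$
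\rho=c_1r_n',\qquad M\asymp(nr_n'^2)^{4/3}.
$$
The $M$ cells (pairs in Example 1) partition the covariate space and have equal probability. Choose $h_l$ with $|h_l|=1$ on at least a fraction $1-\iota$ of its cell. Since $r_n'\le\sqrt{r_n}$, (9) shows that $P_u\in\mathcal P_n^0$ for small $c_1$. Also $\Delta_VZ=u$.

Since $M\to\infty$, with probability tending to one the empirical law of the $\xi_l$ and $G_i$ each dominate $1-\iota$ times the other. Call such draws *typical*. By (15) and $|h_l|\le1$, typical draws satisfy
$$
N(u)\le\rho N_0'\ \text{ under }G_0,\qquad N(u)\ge\rho N_1'\ \text{ under }G_1 . \tag{16}
$$

*Step 4: the two mixtures are close.* Condition on the covariates. Only the signs $\sigma_j=2Z_j-1$ carry information, and different cells are independent under either mixture. Since $n/M$ grows polynomially, with probability tending to one every cell has $n_l\le2n/M$ observations.

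In such a cell, the likelihood relative to fair signs is
$$
\Lambda_i=\int\prod_j\{1+2\rho\xi h_l(X_j)\sigma_j\}\,dG_i(\xi).
$$
Expand the product. The monomials in the $\sigma_j$ are orthonormal under fair signs, and those of degree at most three cancel in $\Lambda_1-\Lambda_0$. Since $n\rho^2/M\le Cc_1^2M^{-1/4}$,
$$
E(\Lambda_1-\Lambda_0)^2\le4\sum_{j\ge4}\binom{n_l}j(C\rho^2)^j\le Cc_1^8/M .
$$
Jensen's inequality and the symmetry of $G_0$ give
$$
\log\Lambda_0\ge\frac12\sum_j\int\log\{1-4\rho^2\xi^2h_l(X_j)^2\}\,dG_0(\xi)\ge-Cn_l\rho^2\ge-C .
$$
The chi-squared divergence in each cell, and hence the Kullback–Leibler divergence, is at most $Cc_1^8/M$. Sum over cells and apply Pinsker's inequality. For small $c_1$, the two mixtures are within total variation distance $(1-\tau)/4+o(1)$.

By (16), any valid upper bound has $\hat N\ge\rho N_1'$ with probability at least $1-\tau-o(1)$ under the $G_1$ mixture. Under the $G_0$ mixture, this event and typicality therefore hold together with probability at least $(1-\tau)/2$. Thus
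$$
\mathcal E_n(N)\ge(1-\tau)\rho(N_1'-N_0')/2 .
$$

Let $J$ be the middle third of $[2k\rho N_0',2k\rho N_1']$. By (14) and (16), $J$ lies inside $\Theta_N$ for typical $G_1$ draws and is disjoint from $\Theta_N$ for typical $G_0$ draws. Apply the same argument to $\{t\in\mathrm{CI}\}$ and integrate over $t\in J$. This gives $\mathcal E_n^*(N)\ge(1-\tau)|J|/2$, which completes Part 1.

*Step 5: the $L^\infty$ scale.* At an interior regular experiment, take $u=\rho h_1$ with $\rho=c\min\{r_n'',\gamma_s\}$ and $M\asymp nr_n''^2$. Then (9) holds; in Example 3, this is because $\|u\|\le C\rho n^{-1/2}$. The likelihood ratio of $P_u^n$ to $P_0^n$ has second moment at most $\exp(Cn\rho^2/M)\le2$.

Since $h_1$ takes both values $\pm1$ as $V$ varies, $\|\Delta_VZ\|_\infty\ge\rho$. Apply Lemma 3 with $\delta=\rho$, $w=w_m$, $S_z=p_z\langle wF_z\rangle$ and $\kappa\le\kappa_0k$. These structures lie in $\mathcal N_k$, and $\langle wm\rangle\ge c_0/2$. By (7), their values of $\theta$ fill an interval of length $ck^2\rho/\gamma_s$. Now apply (10). ∎

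## Appendix B: Derivations for Lemmas 1 and 2

### B.1 Proof of Lemma 1

The inclusion $\mathcal D_k\subseteq\mathcal N_k$ follows from (2) with $\varphi=Z$.

Now let $k\le\epsilon/2$. Under $\mathcal D_k$ or the $L^\infty$ model, $\pi_z(X,A)\ge\epsilon/2$. The logit is bi-Lipschitz on $[\epsilon/2,1-\epsilon/2]$, and $\|\Delta_VZ\|_\infty$ is at most the largest change in $\pi_1(X)$ due to $V$. This proves the claim about odds ratios.

Under $\mathcal D_k$, overlap also gives
$$
\|\alpha-\alpha_s\|\le C\|\Delta_AZ\|\le Ck\|\Delta_VZ\|\le Cka .
$$
Hence $1-\|\alpha_s\|^2/\|\alpha\|^2=\|\alpha-\alpha_s\|^2/\|\alpha\|^2\le Ck^2a^2/v^2$.

For the regressions, put $f=g_{R,z}(X)-g_{R,z}(U)$ and $\varphi=I_z(R-y)$, with $y$ constant. Then
$$
\Delta_V\varphi=\pi_z(X)f+\{g_{R,z}(U)-y\}\Delta_VI_z .
$$
Condition (2) gives
$$
E[(\Delta_A\varphi)^2\mid X]\le2k^2\langle f^2\rangle+2k^2\{g_{R,z}(U)-y\}^2 .
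$$
Both sides are polynomials in $y$, so almost surely this holds for all $y$. Set $y=g_{R,z}(X)$ and use (6) and overlap. This yields $\|g_R-g_{Rs}\|^2\le Ck^2b_R^2$. Thus $\mathcal D_k\subseteq\mathcal R$ for small $k$. ∎

### B.2 Proof of Lemma 2

Split the sample into a fixed number of folds, each of size proportional to $n$. For each $f$ among $\pi_z$, $\omega_z$ and $g_{R,z}$, we construct a bounded estimator whose error $e=\hat f-f$ satisfies
$$
\|Ee\|\le Cr_n,\qquad E\|e\|^2\le Cnr_n^4,\qquad\operatorname{Var}\int e\phi\,dP\le C\|\phi\|^2/n \tag{17}
$$
for every fixed function $\phi$. Expectations here are over the training folds.

*Example 3.* Use the fitted functions for both copies, clipped to the known ranges, and put $\hat\omega_z=1/\hat\pi_z$. They are nonrandom and $r_n^2\le nr_n^4$, so (17) holds.

*Examples 1 and 2.* Partition the domain of $f$ into $M$ cells. In Example 1, or when the argument is empty, use its points as cells and fit constants. Otherwise use $M\asymp n^2r_n^4$ equal cubes and fit polynomials of degree $\lceil\beta\rceil-1$.

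In each case $M\le Cn^2r_n^4$, and $\bar n=\lfloor cn/M\rfloor$ grows polynomially. The approximation error is at most $C\min\{r_n,\bar n^{-1/2}\}$.

In each cell, run least squares on the first $\bar n$ observations of a fold that fall there, with weights $I_z$ when estimating $g_{R,z}$. Return $1/2$ if the cell has too few observations.

For the analysis, extend each fold to an infinite sequence, so that cells are independent. For small $c$, this changes the estimator with probability at most $CMe^{-c\bar n}$. The change is negligible because all scores are bounded.

After rescaling a cell, the population Gram matrix has eigenvalues bounded below by a known constant. Return $1/2$ if the sample matrix has an eigenvalue below half that constant. This event has probability at most $Ce^{-c\bar n}$. Otherwise, the fit is linear in the responses, has weights bounded by $C/\bar n$, and reproduces polynomials.

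Clip regressions to $[-1,2]$ and propensities to $[\epsilon/2,2]$. Hoeffding's inequality, applied conditionally on the design, then gives
$$
|E\hat f(x)-f(x)|\le Cr_n,\qquad E|\hat f(x)-f(x)|^j\le C_j\bar n^{-j/2} \tag{18}
$$
for every $x$ and each fixed $j$.

For $\omega_z$, we use a Taylor expansion with independent copies, as in Koltchinskii and Li (2023). Given independent estimates $\hat\pi^{(0)},\dots,\hat\pi^{(J)}$ of $\pi_z$, set
$$
\hat\omega_z=\frac1{\hat\pi^{(0)}}\sum_{i=0}^J\prod_{l=1}^i\Big(1-\frac{\hat\pi^{(l)}}{\hat\pi^{(0)}}\Big).
$$
This is a bounded Lipschitz function of the copies, and it equals $\omega_z$ when they all equal $\pi_z$. With $\bar\pi=E\hat\pi^{(0)}$, its mean is
$$
\{1-E(1-\bar\pi/\hat\pi^{(0)})^{J+1}\}/\bar\pi .
$$
Choose a fixed $J$ with $\bar n^{-(J+1)/2}\le Cn^{-1/2}$. Then (18) also holds for $\hat\omega_z$.

The first two parts of (17) follow from (18). For the third, independence across cells gives
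$$
\operatorname{Var}\int e\phi\,dP\le\frac C{\bar n}\sum_{\rm cells}\Big(\int_{\rm cell}|\phi|\,dP\Big)^2\le\frac{C\|\phi\|^2}{\bar nM}\le\frac{C\|\phi\|^2}n .
$$

*The scores.* Expand each score in (4) around the true nuisance functions. The remainder has two kinds of terms.

The first kind is an error $e$ times a bounded residual with conditional mean zero, such as $1-I_z\omega_z$ or $I_z(R-g_{R,z})$. Its average over the evaluation fold has second moment at most $CE\|e\|^2/n\le Cr_n^4$.

The second kind is $\pm I_zee'$, with $e$ and $e'$ independent. Its average has expected conditional variance at most $Cr_n^4$, by the same bound. Write $e=\bar e+\tilde e$ with $\bar e=Ee$, and likewise for $e'$. Up to sign, its conditional mean is
$$
\int\tilde e\,e'\pi_z\,dP+\int\tilde e'\,\bar e\,\pi_z\,dP+\int\bar e\,\bar e'\pi_z\,dP .
$$
By (17), the three terms have second moments at most $CE\|e'\|^2/n$, $Cr_n^2/n$ and $Cr_n^4$. Each is $O(r_n^4)$.

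Thus each estimator is within $Cr_n^2$, in root mean square, of the average of its true score. The true scores are bounded and unbiased, which settles the first three coordinates.

The true score for $a^2$ is bounded in absolute value by $C\sum_z|\omega_z(X)-\omega_z(U)|$. That for $b_R^2$ is bounded by $2|g_{Rs}-g_{R-}|$. Their variances are therefore at most $Ca^2$ and $Cb_R^2$, which settles the other three.

For the appended coordinates, use differences of the score $(Z-\hat\pi_1)(Z-\hat\pi_1')$ together with
$$
\|\Delta_VZ\|^2=E(Z-\pi_1(U))^2-E(Z-\pi_1(X))^2,
$$
$$
\|\pi_1(X)-1/2\|^2=E(Z-1/2)^2-E(Z-\pi_1(X))^2 .
$$
The argument is the same as for $b_R^2$. ∎
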